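# Where the noiseless links must go: stabilization over noisy and jammed networks without link feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** One observer and one controller must stabilize a controllable and observable linear plant with bounded disturbances. They are connected by a network of finite-alphabet point-to-point links that may be noisy or causally jammed, and no transmitter is shown the output of its link. Suppose that noiseless links, however slow, lead from the observer to the controller and to every relay between them. For every $\eta>0$, we determine up to the boundary case which plants can have their $\eta$-th moment stabilized. The answer is a min-cut condition with link weights $E_0(\rho)/\rho$, and feedback on every link would not improve it. The assumption on the noiseless links cannot be weakened: in any wiring diagram that violates it, the min-cut condition is insufficient for some choice of channels and moment.

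## I. Introduction

Over a noiseless channel, stabilizing a linear plant takes a data rate above the sum of the logarithms of its unstable eigenvalues [2], [3]. Over a noisy channel, rare stretches of bad noise decide which moments of the state stay finite. Sahai and Mitter [4], [5] showed that the problem is then equivalent to anytime communication with feedback, and Sahai [6] bounded the attainable reliability in terms of Gallager's function $E_0$. Minero et al. [7] gave necessary conditions and sufficient conditions for vector plants over links of random rate. The ratio $E_0(\rho)/\rho$ also governs moments of guessing and of list size [8], [9].

The starting point here is Sahai's study [1] of systems that contain both noisy and noiseless channels. For a scalar plant of gain $\lambda$ and one symmetric channel, he showed that an arbitrarily slow noiseless link makes $\log\lambda<E_0(\eta)/\eta$ sufficient for a bounded $\eta$-th moment. The controller tries out its guesses on the plant, and the observer uses the noiseless link to say when a guess is right.

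A designer of a distributed system needs the corresponding answer for a network. Cut conditions for stabilization are known when links erase real-valued packets [10] and when the network is linear and time-invariant [11]. Gaussian relay networks are studied in [12]. For networks of discrete noisy channels, Ling and Scarlett [13] obtained max-flow bounds on error exponents for a fixed number of messages and at zero rate. Stabilization needs the best reliability at a positive rate.

The scheme of [1] cannot simply be repeated on each hop. It relies on the sender learning with certainty whether the receiver has decoded. A relay neither sees nor moves the plant, so without link feedback it cannot run this test on either of its links.

This paper shows that the test is needed only at the end of the network. Relays forward unchecked guesses, and the observer slowly broadcasts how far the controller's guesses are correct. There are two results.

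- If the broadcast reaches the controller and every relay on the way to it, the cut-set bound is tight up to its boundary (Theorem 3.1). This holds for every moment, every topology, asymmetric and causally jammed links, and controllable and observable vector plants with bounded disturbances.
- If the broadcast misses one of these nodes, the cut-set bound is unattainable for suitable channels and high enough moments, even with feedback on every link (Theorem 4.1).

Section II gives the model. Sections III and IV prove the two theorems, and Section V discusses what remains open.

## II. Preliminaries

Logarithms are base 2, and $K$ denotes constants that may change from line to line. The plant is

$$X_{t+1}=AX_t+B_uU_t+W_t,\qquad X_0=0,\quad X_t\in\mathbb R^d,\tag{1}$$

where $\{W_t\}$ is any sequence with $\|W_t\|\le\Omega/2$, and $\Omega>0$. The observer $\mathcal O$ measures $C_yX_t$ plus a noise with a known bound. The controller $\mathcal C$ chooses $U_t$. We assume that $(A,B_u)$ is controllable and $(A,C_y)$ is observable.

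Let $\ell_1\ge\dots\ge\ell_d$ be the numbers $\log\max(1,|\lambda_i|)$ for the eigenvalues of $A$, and assume $\ell_1>0$. For real $s\in[1,d]$, put

$$\Lambda(s)=\max\Big\{\sum_i\theta_i\ell_i:\ 0\le\theta_i\le1,\ \sum_i\theta_i=s\Big\}.\tag{2}$$

This interpolates linearly between the sums $\ell_1+\dots+\ell_j$, as in Falconer's singular value function [14].

**Definition 2.1.** A *link* $e$ is used once every $k_e$ time steps. It has finite alphabets $\mathcal X_e,\mathcal Y_e$ and, for each input $x$, a nonempty compact convex set $\mathcal P_e(x)$ of output distributions. At each use, a *jammer* who knows the entire past and the current input $x$ selects a member of $\mathcal P_e(x)$. The output is drawn from it with fresh randomness. Simultaneous uses of different links are taken in a fixed order.

Write $\mathcal P_e$ for the set of transition matrices whose rows come from these sets. If it has one element, the link is a discrete memoryless channel (DMC). The link is *noiseless* if that element is the identity on at least two letters. Sets of matrices of this row-by-row form appear in Ahlswede's work on arbitrarily varying channels with feedback [15].

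A *network* is a finite directed graph of links, with cycles and parallel links allowed. Its nodes are $\mathcal O$, $\mathcal C$ and any number of relays. What a node does at time $t$ may depend on common randomness and on the link outputs it received before $t$. The observer may also use its measurements. We say there is *link feedback* if each node is also shown the past outputs of its outgoing links.

**Definition 2.2.** The plant is *$\eta$-stabilizable* if some strategy for the nodes keeps $E\|X_t\|^\eta$ bounded, uniformly over time, disturbance sequences, measurement noise sequences and jammers.

**Definition 2.3.** A node is *supervised* if it is $\mathcal O$ or can be reached from $\mathcal O$ along noiseless links. The network is *fortified* if every node that lies on a simple path from $\mathcal O$ to $\mathcal C$ is supervised.

For $\rho>0$, an input distribution $q$ and a transition matrix $p$, let

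$$E_0(\rho,q,p)=-\log\sum_y\Big[\sum_xq_xp_{x,y}^{1/(1+\rho)}\Big]^{1+\rho}.$$

The sum is continuous, convex in $q$ and concave in $p$. By the minimax theorem,

$$E_e(\rho):=\min_{p\in\mathcal P_e}\max_qE_0(\rho,q,p)=\max_q\min_{p\in\mathcal P_e}E_0(\rho,q,p).\tag{3}$$

A *cut* is a set $S$ of nodes that contains $\mathcal O$ but not $\mathcal C$. Define the continuous function

$$F(\rho)=\min_{\text{cuts }S}\ \sum_{e\text{ leaving }S}\frac{E_e(\rho)}{\rho\,k_e}.\tag{4}$$

## III. Main Result

**Theorem 3.1.** Consider the plant and network of Section II, and let $\eta>0$.

(a) If the plant is $\eta$-stabilizable, even with link feedback, then $\Lambda(s)\le F(\eta/s)$ for every real $s\in[1,d]$.

(b) If the network is fortified and $\Lambda(s)<F(\eta/s)$ for every real $s\in[1,d]$, then the plant is $\eta$-stabilizable by a deterministic strategy without link feedback.

For a scalar plant the threshold is $\log|\lambda|=F(\eta)$. The setting of [1] is one DMC in parallel with one noiseless bit every $k$ steps, for which $F(\eta)=E_0(\eta)/\eta+1/k$. A chain of any number of such hops has the same threshold.

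When $\rho F(\rho)$ is concave, as it is for networks of symmetric DMCs, $F(\eta/s)$ is concave in $s$ and only integer $s$ need be checked. We do not assume concavity.

*Proof:* Part (a) is proved in Section III-A. Part (b) rests on three ideas.

- **Sliding windows.** Each sender describes its data up to a fixed distance beyond what the controller is known to have. The window moves only on end-to-end confirmation, as in the self-clocking of transport protocols [16].
- **Guessing at the relays.** A tree code leaves each relay with a bounded number of candidates, and the relay forwards them one after another. This carries the tentative controls of [1] into the network.
- **Nested time scales.** Each hop works much faster than the one before it. A false candidate is therefore refuted before it has wasted much time.

### A. The cut-set bound

The argument adapts the Hölder bound on guessing moments [8], [9]. Fix $s$, and put $\rho=\eta/s$ and $\alpha=1/(1+\rho)$. Take a cut $S$ that attains $F(\rho)$. On each link, let the jammer always use a matrix $p$ that attains the first minimum in (3).

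Let $q$ maximize $E_0(\rho,q,p)$ and put $a_y=\sum_xq_xp_{x,y}^\alpha$. Gallager's optimality condition [17, Theorem 5.6.5] states that $\sum_yp_{x,y}^\alpha a_y^\rho\ge\sum_ya_y^{1+\rho}$ for every $x$. So the distribution $\omega_y\propto a_y^{1+\rho}$ satisfies

$$\sum_yp_{x,y}^{\alpha}\,\omega_y^{1-\alpha}\ge2^{-\alpha E_e(\rho)}\quad\text{for every }x.\tag{5}$$

Fix $t$, and let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $A^t$. Draw $W_0=w$ uniformly from the centered cube of side $\Omega/\sqrt d$ aligned with the right singular vectors. Set all other disturbances and measurement noises to zero.

Represent each link that does not leave $S$ as a function of its input and independent random seeds. Condition on these seeds and on the common randomness. Let $\mathbf y$ list the outputs, before time $t$, of the links that leave $S$.

With or without link feedback, everything done outside $S$ up to time $t$ is a function of $\mathbf y$. Each input to a link leaving $S$ is a function of $w$ and the earlier part of $\mathbf y$. Let $\omega(\mathbf y)$ be the product of the distributions in (5). Summing over the outputs from last to first gives

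$$\sum_{\mathbf y}P(\mathbf y|w)^\alpha\omega(\mathbf y)^{1-\alpha}\ge K^{-1}2^{-\alpha\rho tF(\rho)}.\tag{6}$$

In the left singular basis, $X_{t+1}$ has coordinates $\sigma_iw_i+\zeta_i(\mathbf y)$, where $\zeta$ is the effect of the controls. Let $\theta=(1,\dots,1,s-\lfloor s\rfloor,0,\dots,0)$, which attains (2), and define

$$G(w,\mathbf y)=\prod_i\big(1+|\sigma_iw_i+\zeta_i(\mathbf y)|\big)^{\theta_i}\le(1+\|X_{t+1}\|)^s.$$

Since $\sigma_i\le\|A\|^t$, direct integration gives, for any fixed $\zeta_i$,

$$E_w(1+|\sigma_iw_i+\zeta_i|)^{-1}\le \frac{K(1+t)}{\max(1,\sigma_i)}.$$

By Weyl's inequality, the product of the $j$ largest singular values is at least the product of the $j$ largest eigenvalue moduli. Hence $\prod_i\max(1,\sigma_i)^{\theta_i}\ge2^{t\Lambda(s)}$. Independence of the $w_i$ and Jensen's inequality now give, for each fixed $\mathbf y$,

$$E_w[1/G(w,\mathbf y)]\le K(1+t)^s2^{-t\Lambda(s)}.$$

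Because $\rho\alpha=1-\alpha$, Hölder's inequality gives

$$E_w\sum_{\mathbf y}P(\mathbf y|w)^\alpha\omega(\mathbf y)^{1-\alpha}\le\big(E[G^\rho]\big)^\alpha\Big(\sum_{\mathbf y}\omega(\mathbf y)E_w[1/G]\Big)^{1-\alpha}.$$

Combining this with (6) and removing the conditioning,

$$E(1+\|X_{t+1}\|)^\eta\ge K^{-1}(1+t)^{-\eta}\,2^{\rho t(\Lambda(s)-F(\rho))}.$$

For each $t$, some fixed $w$ gives at least this value. This proves (a).

### B. Paths, ticks and the broadcast

Most of the work for (b) goes into the following statement, proved in Sections III-B to III-E.

**Proposition 3.2.** Let the network be fortified, $\rho>0$ and $0<R<F(\rho)$. There is a constant $K$ and, for every $T$, a deterministic protocol of $T$ time steps with the following properties. The observer starts with an arbitrary infinite bit string. At the end, the controller knows its first $J$ bits without error, where $J\le KT$ is known to every supervised node. For every string, every jammer and every past,

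$$E[2^{-\rho J}]\le K2^{-\rho RT}.\tag{7}$$

The controls used by the protocol displace the state by at most $K$ and have no net effect at the end.

Choose $\epsilon>0$ with $(1-\epsilon)^3F(\rho)\ge R$. Give link $e$ the capacity $E_e(\rho)/(\rho k_e)$. By the max-flow min-cut theorem, there are $P$ simple paths from $\mathcal O$ to $\mathcal C$ with flows $\phi_i>0$ that respect these capacities and sum to $F(\rho)$. As in [13], we treat the paths separately.

Group time into *ticks* of $\tau$ steps, where $\tau\ge4d$ is a large multiple of all the $k_e$. Each tick provides three services. Their inputs are chosen at the start of the tick, and their outputs are available at its end.

*Broadcast.* The observer sends one bit per path to all supervised nodes along a tree of noiseless links. We reserve the first $\tau_0$ steps of the tick for this, where $\tau_0$ does not depend on $\tau$.

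*Forward transmission.* Put $r_i=(1-\epsilon)\tau\phi_i$. On each of its links $e$, path $i$ gets $\nu=\lceil\rho r_i/E_e(\rho)\rceil$ uses of its own. The total on $e$ is at most $(1-\epsilon)\tau/k_e+P$, which fits in the remaining steps when $\tau$ is large.

*Dancing.* The controller sends the observer an integer $j$ from any prescribed finite range by moving the plant, as in [4], [5]. It uses four intervals of $d$ steps. In the first and third it applies no control, so the observer can estimate the state with bounded error. In the second it shifts the state by $j$ times a fixed long vector, and the observer reads $j$ by comparing its two estimates. In the fourth it cancels the effect of the shift. One dance can carry a message for every path.

### C. A tree code with short lists

Consider one hop with link $e$ and $\nu$ uses per tick. For words $\mathbf x,\mathbf y$ of length $N$, let $I(\mathbf x;\mathbf y)$ be $N$ times the mutual information of their joint type [18]. This score is used to adapt rates to individual noise sequences in [19].

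**Lemma 3.3.** If a word $\mathbf x$ of type $q$ is sent, then for every jammer

$$E[2^{-\rho I(\mathbf x;\mathbf Y)}]\le(N+1)^{|\mathcal X_e||\mathcal Y_e|}\,2^{-N\min_{p\in\mathcal P_e}E_0(\rho,q,p)}.$$

*Proof:* We use a standard argument from adversarial hypothesis testing [20]. Fix a conditional type $V$. For each $x$ with $q_x>0$, let $p_x$ minimize $D(V_x\|\cdot)$ over $\mathcal P_e(x)$. If a minimum is infinite, convexity shows that some letter in the support of $V_x$ is impossible under all of $\mathcal P_e(x)$, so $V$ cannot occur. Otherwise, first-order optimality gives

$$\sum_{y:V_{x,y}>0}p'_y\,V_{x,y}/p_{x,y}\le1\quad\text{for all }p'\in\mathcal P_e(x).$$

Thus $\prod_iV_{x_i,Y_i}/p_{x_i,Y_i}$ has mean at most one, where a factor with zero numerator is read as zero. When the conditional type is $V$, this product equals $2^{ND(V\|p|q)}$. So that type has probability at most $2^{-ND(V\|p|q)}$.

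With $\alpha=1/(1+\rho)$, Jensen's inequality and then Hölder's give

$$D(V\|p|q)+\rho I(q,V)\ge-(1+\rho)\log\sum_{x,y}q_xp_{x,y}^\alpha(qV)_y^{1-\alpha}\ge E_0(\rho,q,p).$$

Summing over $V$ finishes the proof. $\square$

Fix an integer $\kappa\ge\max_ir_i$ and an integer $M\ge2$. The code runs for $M^2$ *frames* of $c$ ticks each. Put $N=\nu c$, $\Delta=\kappa c$ and $H=(M^2+M)\Delta$.

For every frame $f$ and every bit string $z$ of length at most $H$, there is a codeword $\mathbf x_f(z)$ of length $N$. All codewords have the same type, which tends as $c\to\infty$ to a maximizer on the right of (3).

A *schedule* is a sequence of integers $0=h_0\le h_1\le\dots\le h_{M^2}\le H$. Write $z|h$ for the prefix of $z$ of length $h$. Given a schedule and received words $\mathbf y_1,\mathbf y_2,\dots$, call a string $z$ of length $h_f$ *plausible at frame $f$* if

$$\sum_{i=a}^fI\big(\mathbf x_i(z|h_i);\mathbf y_i\big)\ge h_f-h_{a-1}+\frac cM\qquad\text{for all }1\le a\le f.\tag{8}$$

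**Lemma 3.4.** There is an integer $L$, independent of $c$, such that for all large $c$ some code has fewer than $L$ plausible strings for every frame, every schedule and every received sequence.

*Proof:* Draw the codewords independently and uniformly from the type class. For a fixed $\mathbf y$, a joint type with score $I$ has probability at most $(N+1)^{|\mathcal X_e|}2^{-I}$. So a random codeword satisfies

$$E[2^{I(\mathbf x;\mathbf y)}]\le\beta:=(N+1)^{|\mathcal X_e|(|\mathcal Y_e|+1)}.$$

Fix the frame $f$, the schedule and the received sequence. Consider an ordered tuple of distinct strings $z^1,\dots,z^L$ of length $h_f$. Let $a_j\ge1$ be the first frame at which $z^j|h_{a_j}$ differs from the corresponding prefix of every earlier string. Given $a_j$ and the earlier strings, there are at most $L2^{h_f-h_{a_j-1}}$ choices for $z^j$.

The codewords $\mathbf x_i(z^j|h_i)$, for $1\le j\le L$ and $a_j\le i\le f$, have distinct indices and are therefore independent. By Markov's inequality, $z^j$ satisfies (8) at $a=a_j$ with probability at most $\beta^{M^2}2^{-(h_f-h_{a_j-1})-c/M}$. The expected number of tuples of plausible strings is thus at most

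$$\big(M^2L\beta^{M^2}2^{-c/M}\big)^L.$$

There are at most $2^{\gamma c}$ choices of frame, schedule and received sequence, where $\gamma$ does not depend on $c$. Take $L>\gamma M$. Since $\beta$ is polynomial in $c$, the union bound tends to zero. $\square$

The lemma covers all schedules at once, so the schedule actually used may depend on the code and the noise.

### D. Relaying by guessing

Fix one path. The induction along it needs a guarantee that still makes sense when the sender's data are wrong.

**Definition 3.5.** A *pipe* from a node $v$ of the path is a deterministic protocol lasting some number $n$ of ticks. It uses the hops after $v$, the path's broadcast bits and the dance. At the start, the observer holds a *message* $m\in\{0,1\}^{\kappa n}$ and $v$ holds a *guess* $g\in\{0,1\}^{\kappa n}$. At the end:

- the broadcasts determine an integer $0\le J\le\kappa n$, a set $D\subseteq\{1,\dots,J\}$ and the *disclosed bits* $(m_i)_{i\in D}$;
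- the controller knows $m|J$.

The guess is *refuted* if it disagrees with a disclosed bit. The *credit* $\Phi$ is $\kappa n$ if the guess is refuted, and $J$ otherwise. The pipe has *rate $r$* if $E[2^{-\rho\Phi}]\le2^{-\rho rn}$ for all $m$, $g$ and jammers.

Other traffic does not weaken this guarantee. Once $m$ and $g$ are fixed, $\Phi$ depends only on the outputs of the pipe's own link uses. Let $\psi$ be the largest conditional mean of $2^{-\rho\Phi}$ that a jammer can obtain given those outputs so far, computed by backward induction. Then $\psi$ is a supermartingale with respect to the history of the whole network. For protocols with disjoint link uses, each use changes only one of the $\psi$'s. Their product is therefore a supermartingale too, and their guarantees multiply.

The controller has a pipe of rate $\kappa$. In the first tick it sends $g$ by dancing. The observer lets $J$ be the first position where $g$ and $m$ differ, or $\kappa n$ if there is none. It broadcasts $J$ and $m_J$, which fit in the remaining ticks if $2^{n-1}\ge2\kappa n$. With $D=\{J\}$, the credit is always $\kappa n$.

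The central step extends a pipe backward by one hop.

**Lemma 3.6.** Suppose $v$ has a pipe of rate $r$, and the hop from $u$ to $v$ satisfies $\nu E_e(\rho)/\rho\ge r$. Then $u$ has pipes of every rate below $r$.

*Proof:* Let the pipe from $v$ last $n_0$ ticks. Use the code of Lemma 3.4 with $c$ a multiple of $n_0$. The new pipe lasts $n=M^2c$ ticks. Strings are padded with zeros when needed.

*The protocol.* A public *pointer*, initially zero, counts the message bits that the controller has received. Let $\pi_f$ be its value at the start of frame $f$, and set

$$h_f=\pi_f+M\Delta\quad(f\ge1).$$

During frame $f$, node $u$ sends $\mathbf x_f(g|h_f)$. At the end of the frame, $v$ adds all strings plausible at $f$ to a pool. A string in the pool is *live* if it is longer than the current pointer and agrees with all bits disclosed so far.

Meanwhile the pipe from $v$ is run $c/n_0$ times per frame. The message of a run is the next $\kappa n_0$ bits of $m$ after the pointer. Its guess is the same portion of the first live string in some fixed order, or all zeros if no string is live. After the run, the pointer advances by the number of bits delivered, and the run's disclosed bits join the others.

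The pointer moves by at most $\Delta$ per frame. Its final value is $J=\pi_{M^2+1}$. This defines a pipe from $u$.

*Few runs are wasted.* Call a run *wasted* if it used a live string and its guess was refuted. The refuting position is at most the new pointer. Either it lies within the string, which then disagrees with a disclosed bit, or the pointer has passed the end of the string. In both cases the string is never live again. So at most $M^2L$ runs are wasted.

*A bound for every noise sequence.* Let $\Phi_f\le\Delta$ be the total credit of the runs in frame $f$. Put

$$I_f=I(\mathbf x_f(g|h_f);\mathbf y_f)-c/M,\qquad Z_f=\min(I_f,\Phi_f).$$

We claim that the credit of the new pipe always satisfies

$$\Phi\ge\sum_{f=1}^{M^2}Z_f-6M\Delta-M^2L\kappa n_0.\tag{9}$$

If $g$ is refuted, then $\Phi=M^2\Delta$ and this is immediate. Suppose it is not refuted, so that $\Phi=J$. Define a backlog by

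$$Q_0=0,\qquad Q_f=\max(0,\ Q_{f-1}+h_f-h_{f-1}-I_f).$$

No node needs to know $Q_f$. Call a frame $f\ge1$ *clear* if $Q_f=0$. For a clear frame, $\sum_{i=a}^fI_i\ge h_f-h_{a-1}$ for all $1\le a\le f$. Hence $g|h_f$ satisfies (8) and enters the pool.

Divide the frames into stretches by cutting after each clear frame. In a stretch $a+1,\dots,b$ we have $Q_a=0$, and $Q_f>0$ for $a<f<b$. It follows that $\sum_{f=a+1}^{b-1}I_f\le h_{b-1}-h_a$, and therefore

$$\sum_{f=a+1}^bZ_f\le h_{b-1}-h_a+\Delta.\tag{10}$$

We compare this sum with the stretch's *advance* $\pi_{b+1}-\pi_{a+1}$. There are three cases.

1. $a=0$. By (10), the sum exceeds the advance by at most $(M+1)\Delta$.

2. $a\ge1$ and $\pi_{b+1}\ge h_a$. Here $h_{b-1}-h_a=\pi_{b-1}-\pi_a$, so by (10) the sum exceeds the advance by at most $2\Delta$. The advance is at least $(M-1)\Delta$. There are thus at most $M^2/(M-1)\le2M$ such stretches.

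3. $a\ge1$ and $\pi_{b+1}<h_a$. The string $g|h_a$ is live throughout the stretch, so every run uses some live string. Every run that is not wasted advances the pointer by its credit. Since $Z_f\le\Phi_f$, the sum exceeds the advance by at most $\kappa n_0$ per wasted run.

The advances add up to $J$. Adding the three kinds of excess proves (9).

*Averaging.* Condition on the past at the start of frame $f$. The codeword is then fixed, so Lemma 3.3 and (3) give

$$E[2^{-\rho I_f}\mid\text{past}]\le2^{-\rho c(r-1/M)+o(c)}.$$

The guarantee of the pipe from $v$, applied run by run, gives $E[2^{-\rho\Phi_f}\mid\text{past}]\le2^{-\rho cr}$. Also $2^{-\rho Z_f}\le2^{-\rho I_f}+2^{-\rho\Phi_f}$. Iterating over the frames and using (9),

$$E[2^{-\rho\Phi}]\le2^{-\rho n\left(r-(6\kappa+1)/M-o(1)\right)}.$$

Here $o(1)\to0$ as $c\to\infty$ with $M$ fixed, uniformly in $m$, $g$ and the jammer, because $L$ does not depend on $c$. Choose $M$ large and then $c$ large. $\square$

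Applying the lemma once per hop gives a pipe of rate $(1-\epsilon)r_i$ from the observer along path $i$. The observer takes $g=m$. This guess is never refuted, so the credit is the number of bits delivered.

### E. Merging the paths

A fast path must be able to make up for a slow one. Let a *round* last $n_1$ ticks, a common multiple of the durations of the $P$ pipes. In a round, each path runs its pipe repeatedly to continue sending a string of its own. Let $\Sigma$ be the total number of bits delivered in all rounds completed within $T$ time steps. The guarantees multiply across paths and rounds, so

$$E[2^{-\rho\Sigma}]\le K2^{-\rho(1-\epsilon)^2F(\rho)T}.\tag{11}$$

Split the observer's string into blocks of $n_2$ symbols, each of $b=\lceil\log(Pn_2)\rceil$ bits. Encode a block with a Reed–Solomon code of length $Pn_2$, so that any $n_2$ coded symbols determine it. Give each path $n_2$ of the coded symbols, followed by zeros.

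Move to the next block at the end of the first round in which the paths together have delivered at least $(n_2+P)b$ bits for the current one. At that point at least $n_2$ whole symbols have arrived. Either none of them is padding, or one path has delivered all of its $n_2$ coded symbols. In both cases the controller can decode.

A block absorbs at most $(n_2+P)b+P\kappa n_1$ delivered bits. For large $n_2$, the number $J$ of decoded bits therefore satisfies

$$(1-\epsilon)\Sigma-n_2b\le J\le\Sigma\le KT.$$

Jensen's inequality and (11) give (7). The broadcasts determine $J$, and the only controls used are dances with finite message sets. This proves Proposition 3.2.

### F. Closing the loop

By continuity, there is a $\delta>0$ with $F(\eta/s)\ge\Lambda(s)+3\delta$ on $[1,d]$. Take a finite grid $\{s_i\}$ in $[1,d]$, containing both endpoints, such that $\Lambda$ rises by at most $\delta$ between neighbors. For each $s_i$, take the protocol of Proposition 3.2 with parameter $\eta/s_i$ and rate $\Lambda(s_i)+2\delta$.

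Given $s$, use the protocol of the largest $s_i\le s$. Since $\rho=\eta/s$ is at most $\eta/s_i$, Jensen's inequality shows that a run of $T-2d$ steps satisfies

$$E[2^{-\rho J}]\le K_12^{-\rho T(\Lambda(s)+\delta)},\tag{12}$$

with $K_1$ independent of $s$ and $T$.

Decompose $\mathbb R^d$ into real invariant subspaces, one for each eigenvalue modulus. Let subspace $j$ have dimension $d_j$, let $A_j$ be the restriction of $A$ to it, and let $\gamma_j$ be the common value of its $\ell_i$. Use the maximum norm in a fixed basis of each subspace. Put $\epsilon'=\delta/(2d)$ and choose $T>2d$ so large that

$$4\|A_j^T\|\le2^{T(\gamma_j+\epsilon')}\ \text{ for all }j,\qquad 2K_12^{-\eta\epsilon'T}\le\tfrac14,\tag{13}$$

where $A_j^T$ is the $T$-th power.

The system runs in periods of $T$ steps. The supervised nodes maintain numbers $\xi_j$, initially zero, such that component $j$ of the state has norm at most $2^{\xi_j}$ at the start of a period. Each period serves the first index $j^*$ with the largest $\xi_j$, in the spirit of largest-delay-first scheduling [21]. For a small $\vartheta>0$ chosen below, define

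$$\theta_j=2^{\vartheta(\xi_j-\xi_{j^*})},\qquad s=\sum_jd_j\theta_j\in[1,d],\qquad\rho=\eta/s.$$

A period has three parts.

- For $d$ steps no control is applied. The observer estimates, with bounded error, component $j^*$ of the state at the start of the period. It clips the estimate to the cube of radius $2^{\xi_{j^*}}$.
- For $T-2d$ steps, the protocol for $s$ carries the interleaved binary expansions of the coordinates of this point within the cube. After $J$ bits, the controller has an approximation within $2^{\xi_{j^*}-J/d_{j^*}+1}$ of it.
- In the last $d$ steps, the controller subtracts $A^T$ times its approximation from the state.

Put $J_{j^*}=J$ and $J_j=0$ for the other $j$, and let

$$\tilde\xi_j=\xi_j+T(\gamma_j+\epsilon')-J_j/d_j.$$

By (13), component $j$ now has norm at most $\frac122^{\tilde\xi_j}+K_T$, for a constant $K_T$ that depends on $T$. So $\xi'_j=\max(\tilde\xi_j,\log 2K_T)$ is valid for the next period. Every supervised node can compute it from $J$.

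Consider the function

$$V(\xi)=\Big(\sum_jd_j2^{\vartheta\xi_j}\Big)^{\eta/\vartheta}\ge2^{\eta\max_j\xi_j}.$$

The partial derivatives of $\log V$ at $\xi$ are $\rho d_j\theta_j$. Its second derivatives are everywhere at most $\eta\vartheta$ in absolute value. Since $|\tilde\xi_j-\xi_j|\le KT$, we can choose $\vartheta$ so that the remainder in the first-order Taylor expansion is at most one. By (2), $\sum_jd_j\theta_j\gamma_j\le\Lambda(s)$. Hence

$$\log V(\tilde\xi)\le\log V(\xi)+\rho T\Lambda(s)+\eta\epsilon'T-\rho J+1.$$

As $\rho\delta\ge2\eta\epsilon'$, (12) and (13) give $E[V(\tilde\xi)\mid\text{past}]\le V(\xi)/4$.

Passing from $\tilde\xi$ to $\xi'$ adds at most a constant to the sum inside $V$, so $V(\xi')\le2V(\tilde\xi)+K$. Therefore

$$E[V(\xi')\mid\text{past}]\le\tfrac12V(\xi)+K,$$

and $E[V(\xi)]$ stays bounded over all periods. Within a period, $\|X_t\|\le K(1+2^{\max_j\xi_j})$. This proves (b). $\square$

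## IV. Unsupervised Nodes

One might hope that a single noiseless link from observer to controller would be enough. The next theorem rules this out, along with every other weakening of Definition 2.3.

A *wiring diagram* is a directed graph containing $\mathcal O$ and $\mathcal C$ in which some links are marked. An *assignment* puts a noiseless channel on each marked link. On each unmarked link it puts a DMC in which every two inputs have a possible output in common.

**Theorem 4.1.** Consider a wiring diagram with $\mu$ marked links, and let $\mathcal Z$ be its set of unsupervised nodes. Suppose some simple path from $\mathcal O$ to $\mathcal C$ enters $\mathcal Z$ exactly $\chi\ge1$ times. For all integers $b\ge1$ and $L\ge2$, there is an assignment with $F(\rho)\ge b$ for every $\rho$, under which a scalar plant of gain $\lambda>1$ is $\eta$-stabilizable only if

$$\log\lambda\le\frac{b+\log 2L}{L}+\mu+\frac{\chi(L-1)(b+1)}{\eta}.\tag{14}$$

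This remains true with link feedback.

If $\eta>2\chi$, then $L=2$ and a large $b$ make the right side less than $b$. Taking $L=\lceil\sqrt{\eta/\chi}\,\rceil$ and a large $b$ makes it less than $2b\sqrt{\chi/\eta}$. For high moments, only a vanishing fraction of the min-cut can then be used.

*Proof:* All links are used at every step. Off the path, marked links carry one bit and unmarked links have constant output. On the path, marked links carry $b$ bits.

Each unmarked link on the path has $N=2^{b+1}L$ inputs. Its output is a uniformly random set of $2L$ inputs that contains the one sent. The uniform input distribution gives $E_0=\rho\log(N/2L)=\rho b$. The path leaves every cut, so $F(\rho)\ge b$.

No marked link enters $\mathcal Z$. So the only links into $\mathcal Z$ with nonconstant output are the $\chi$ unmarked links by which the path enters it. Call them the *entry links*.

Run $L$ copies of the closed loop. Copy $l$ has $W_0=w_l$, where the $w_l$ are independent and uniform on $[-\Omega/2,\Omega/2]$. All other disturbances and measurement noises are zero. The copies share the common randomness and the random seeds of all links other than the entry links. Each use of an entry link gives the same output to all copies. We consider the following laws for that output.

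- Under $\mathbb Q$, it is uniform among the sets that contain the inputs of all $L$ copies.
- Under $\mathbb P_l$, it is uniform among the sets that contain the input of copy $l$.

Under $\mathbb P_l$, copy $l$ is a true run of the system. At a use with $j\le L$ distinct inputs, the ratio of the $\mathbb P_l$-probability to the $\mathbb Q$-probability of a set containing them all is

$$\prod_{i=1}^{j-1}\frac{2L-i}{N-i}\ge2^{-(b+1)(L-1)}.$$

So, on histories containing $t$ uses of each link,

$$\mathbb P_l\ge2^{-\chi(b+1)(L-1)t}\,\mathbb Q.\tag{15}$$

The nodes of $\mathcal Z$ act identically in all copies, with or without link feedback. Write the state of copy $l$ as $X^{(l)}_{t+1}=\lambda^t(w_l-\hat w_l)$, where $\hat w_l$ is determined by that copy's controls. Put

$$\delta_t=\tfrac\Omega8\,(N^{1/L}2^\mu)^{-t}.$$

We claim that

$$\mathbb Q\big(|w_l-\hat w_l|\le\delta_t\text{ for all }l\big)\le\tfrac12.\tag{16}$$

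If $\mathcal C\in\mathcal Z$, all the $\hat w_l$ are equal. The event then forces $|w_1-w_2|\le2\delta_t$, which has probability at most $4\delta_t/\Omega\le\frac12$.

Otherwise, let $v$ be the last node of the path in $\mathcal Z$, and consider the set of path nodes after $v$. Information enters this set in two ways. One is the path link from $v$, whose input is the same in all copies and takes at most $N$ values per step. The other is at most $\mu$ bits per step in each copy. Given the shared randomness, $(\hat w_1,\dots,\hat w_L)$ therefore lies in a fixed set of at most $(N2^{L\mu})^t$ points. The $w_l$ are independent of the shared randomness. So the probability in (16) is at most $(N2^{L\mu})^t(2\delta_t/\Omega)^L=4^{-L}$, which proves the claim.

By (16), some $l$ has $\mathbb Q(|w_l-\hat w_l|>\delta_t)\ge1/(2L)$. By (15), the true system with a uniform $W_0$ satisfies

$$E|X_{t+1}|^\eta\ge\frac1{2L}\,2^{-\chi(b+1)(L-1)t}\,(\lambda^t\delta_t)^\eta.$$

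This is unbounded unless (14) holds. $\square$

Together with Theorem 3.1, this gives the following characterization.

**Corollary 4.2.** For a given wiring diagram, the strict min-cut condition of Theorem 3.1(b) guarantees $\eta$-stabilizability for all assignments, all plants of Section II and all $\eta>0$ if and only if the diagram is fortified.

## V. Conclusion

One slow noiseless broadcast from the observer lets a network of noisy or jammed links reach its cut-set bound for every moment, provided the controller and all the relays in between can hear it. Such a broadcast makes link feedback unnecessary. Theorem 4.1 shows that link feedback cannot in general replace it.

Proposition 3.2 also has a consequence for block coding. Replace the dance by a noiseless end-to-end feedback link of sufficient rate. By Markov's inequality, a fortified network then carries any rate $R$ with every failure exponent below $\sup_{\rho>0}\rho(F(\rho)-R)$, and with no undetected errors. For a chain of identical DMCs, this is at least the sphere-packing exponent of a single hop.

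The results concern only whether a moment is finite. The nested time scales make the bound on that moment very large, and the case of equality in Theorem 3.1 is not settled. Theorem 4.1 says nothing about $\eta\le2$, so it remains possible that mean-square stabilization needs no supervision at the relays. Systems in which several observers see different parts of the state are also left open.
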